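# A short unified solution of reverse selective obnoxious center location problems on trees

Claude

*Autonomous unpublished manuscript*

**Abstract** In the reverse selective obnoxious center location problem on a tree $T=(V,E)$, edges are lengthened, subject to individual bounds and a linear budget constraint, so that a given facility is as far as possible from its nearest customer. Etemad and Alizadeh showed that the problem is solvable in $\mathcal O(|E|^2)$ time for arbitrary cost coefficients and in $\mathcal O(|E|)$ time for uniform ones, with either continuous or integer augmentations. We give one short proof of all four bounds. The cost of reaching a target distance is represented by point masses on the real line, and each edge acts by moving the leftmost masses to the left. This rule follows from a single termwise inequality, valid for continuous and integer variables alike. The only outside result used is linear time median selection.

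**Keywords** Obnoxious center location · Reverse optimization · Tree graphs · Dynamic programming · Time complexity

**Mathematics Subject Classification** 90B80 · 90C27 · 90C35 · 90C39

## 1 Introduction

Obnoxious location models concern facilities, such as landfills or chemical plants, that should be kept away from the people they affect. When such a facility already exists and cannot be moved, one may change the network around it instead. The *inverse* problem asks for the cheapest change that makes the present location optimal. The *reverse* problem, considered here, asks for the greatest improvement that a given budget can buy.

Fulkerson and Harding (1977) used minimum cost flows to maximize a shortest path length under a budget. Zhang et al. (2000) studied a reverse center problem on trees, and Alizadeh and Etemad (2016) treated the reverse obnoxious center problem with customers at all vertices. Etemad and Alizadeh (2018) introduced the selective version on trees, in which the customers form an arbitrary vertex set. Their main result (Theorems 1, 3, 4 and 5 of that paper) gives the bounds $\mathcal O(|E|^2)$ for arbitrary costs and $\mathcal O(|E|)$ for uniform costs, for both continuous and integer augmentations. They use successive minimum cuts in an auxiliary network for arbitrary costs, and a longest path decomposition of an auxiliary tree for uniform costs. The two integer models require, respectively, a second sequence of cuts and a tree contraction. Zhang et al. (2021) studied the continuous model as a shortest path interdiction problem, obtaining a quadratic primal–dual algorithm and a linear time algorithm for unit costs.

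This paper proves the full result of Etemad and Alizadeh, with the same running times and without flows, cuts, duality or auxiliary networks. One pass up the tree produces an explicit formula for the cost of every target distance. A search on the real line finds the best affordable target, and one pass down the tree produces the augmentations. Uniform costs change only the way a list is stored. Integer variables require only ceilings in the formulas and one more search.

Several ingredients are known. Composing piecewise linear convex functions through lists of break points is familiar from series-parallel flow problems (Bein et al. 1985; Booth and Tarjan 1993), and is known in programming contests as the "slope trick". The median search of Lemma 2 is a standard device for continuous knapsack problems (see, e.g., Brucker 1984). In Sect. 4 we trap a discrete optimum by a continuous estimate and finish by selection, an idea used for apportionment by Cheng and Eppstein (2014) and Reitzig and Wild (2015). Our contribution is the form of the composition rule in Lemma 1 and the resulting common treatment of the four models. The proof of that lemma uses no convexity, so it also covers the step functions that arise when real edge lengths are augmented by integers.

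Section 2 states the problem and proves the two lemmas. Sections 3 and 4 solve the continuous and the integer models, and Sect. 5 concludes.

## 2 Problem statement and preliminaries

Let $T=(V,E)$ be a tree with $n=|E|$ edges, a facility vertex $s$ and a nonempty customer set $S_c\subseteq V$. Each edge $e$ has a real length $\ell_e>0$, a bound $\bar p_e\ge0$ and a cost coefficient $c_e\ge 0$. A budget $\mathcal B\ge0$ is given, and $d_\ell$ denotes distance under the lengths $\ell$. Put $D=\mathbb R_{\ge0}$ in the *continuous* model and $D=\mathbb Z_{\ge0}$ in the *integer* model. Since shortening an edge never helps, the *reverse selective obnoxious center location problem* (RSOCP) is

$$
\max\Big\{\min_{z\in S_c}d_{\ell+p}(s,z)\ :\ \sum_{e\in E}c_ep_e\le\mathcal B,\quad p_e\in D,\ p_e\le\bar p_e\ \ (e\in E)\Big\}.
$$

The costs are *uniform* if all $c_e$ are equal. Running times count arithmetic operations, comparisons and, in the integer model, roundings.

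We make three normalizations in linear time.

- In the integer model, round the bounds down. Thus $\bar p_e\in D$ in both models.
- Lengthen every edge of cost zero fully, then give it bound $0$ and cost $1$. Thus all $c_e>0$.
- Assume $s\notin S_c$, as otherwise the optimal value is $0$. Root $T$ at $s$, and delete all proper descendants of customers and all subtrees without a customer. A customer below another customer is never the nearest one, so the objective is unchanged. The customers are now exactly the leaves, and deleted edges need no augmentation.

We write $e=(u,v)$ when $u$ is the parent of $v$.

The two models will differ only through the function

$$
\psi(r)=\min\{x\in D: x\ge r\}\qquad(r\in\mathbb R).
$$

It equals $r^+=\max\{r,0\}$ in the continuous model and $\lceil r^+\rceil$ in the integer model. It is nondecreasing, vanishes exactly for $r\le0$, and satisfies

$$
x+\psi(r-x)=\max\{x,\psi(r)\}\qquad(x\in D), \tag{1}
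$$

because each side is the least element of $D$ that is at least $x$ and at least $r$.

A *mass* is a pair $(b,w)$ with position $b\in\mathbb R$ and weight $w\in(0,\infty]$. For a finite list $A$ of masses, define

$$
\Phi_A(t)=\sum_{(b,w)\in A}w\,\psi(t-b),\qquad\text{where }\infty\cdot0=0.
$$

Joining two lists adds their functions. Splitting a mass into two masses at the same position, with the same total weight, does not change the function. The next lemma describes the effect of one edge.

**Lemma 1** *Let $A$ be divided into lists $L$ and $R$, where $L$ has total weight $c<\infty$, all positions in $L$ are at most $\theta$, and all positions in $R$ are at least $\theta$. Let $q\in D$, and obtain $A'$ from $A$ by moving the masses of $L$ to the left by $q$. Then, for every real $t$,*

$$
\min_{x\in D,\ x\le q}\big\{cx+\Phi_A(t+q-x)\big\}=\Phi_{A'}(t),
$$

*and the minimum is attained at $x=\min\{q,\psi(t+q-\theta)\}$.*

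*Proof* Put $r=t+q$ and distribute the term $cx$ over the masses of $L$. By (1) and $x\le q$,

$$
\begin{aligned}
cx+\Phi_A(r-x)&=\sum_{L}w\max\{x,\psi(r-b)\}+\sum_{R}w\,\psi(r-x-b)\\
&\ge\sum_{L}w\,\psi(r-b)+\sum_{R}w\,\psi(t-b)\;=\;\Phi_{A'}(t).
\end{aligned}
$$

For $x=\min\{q,\psi(r-\theta)\}$, equality holds term by term. In $L$ we have $x\le\psi(r-\theta)\le\psi(r-b)$. In $R$, either $x=q$ and the two terms coincide, or $x\ge r-\theta\ge r-b$ and both vanish. $\square$

The second lemma will handle the budget. It uses the fact that a median of $k$ numbers can be found in $\mathcal O(k)$ time (Blum et al. 1973).

**Lemma 2** *Given real numbers $\tau,b_1,\dots,b_k$ and nonnegative real numbers $B,\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$, let*

$$
h(t)=\sum_{j:\ b_j<t}\big(\alpha_j(t-b_j)+\beta_j\big).
$$

*The largest $t\le\tau$ with $h(t)\le B$ exists and can be found in $\mathcal O(k)$ time.*

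*Proof* The function $h$ is nondecreasing and vanishes for $t\le\min_j b_j$. Start with $a=-\infty$ and $a'=\infty$. Maintain the set $J=\{j:a<b_j<a'\}$ and the two coefficients of the affine function

$$
g(t)=\sum_{j:\ b_j\le a}\big(\alpha_j(t-b_j)+\beta_j\big).
$$

While $J\ne\emptyset$, choose a median $\mu$ among the $b_j$ with $j\in J$, and evaluate $h(\mu)$ from $g$ and the terms indexed by $J$. Set $a=\mu$ if $h(\mu)\le B$, and $a'=\mu$ otherwise. Then update $J$ and $g$. A round takes $\mathcal O(|J|)$ time and removes at least half of $J$, so the total time is $\mathcal O(k)$.

At the end, $h(t)=g(t)$ for $a<t\le a'$. Also $h(t)\le B$ for $t\le a$, and if $a'$ is finite, then both $h$ and $g$ exceed $B$ from $a'$ onwards. Hence $h(t)\le B$ if and only if $t\le a$ or $g(t)\le B$. The answer is obtained by solving one linear inequality. $\square$

## 3 Algorithms for the continuous RSOCP models

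All arguments in this section hold for both choices of $D$, except for the implementation of Step 2 of Algorithm 1.

### 3.1 The arbitrary cost model

Let $\bar d(v)=d_{\ell+\bar p}(s,v)$ be the distance from $s$ to $v$ when all edges are fully augmented. Let $F_v(t)$ be the least cost of augmenting the edges below $v$, by amounts in $D$ within their bounds, so that

$$
\bar d(v)+d_{\ell+p}(v,z)\ge t\quad\text{for every leaf $z$ of the subtree rooted at $v$.}
$$

Put $F_v(t)=\infty$ if this is impossible. Since $\bar d(s)=0$, the optimal value $t^*$ of the RSOCP is the largest $t$ with $F_s(t)\le\mathcal B$.

Augmenting an edge $e$ by $x$ instead of $\bar p_e$ shortens every path through it by $\bar p_e-x$, and different branches share no edge. Hence, for a leaf $z$ and a non-leaf $u$,

$$
F_z(t)=\infty\cdot\psi\big(t-\bar d(z)\big),\qquad
F_u(t)=\sum_{e=(u,v)}\ \min_{x\in D,\ x\le\bar p_e}\big\{c_ex+F_v(t+\bar p_e-x)\big\}. \tag{2}
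$$

Lemma 1 turns this recursion into the following procedure.

**Procedure SHIFT** (represents $F_s$ by a list of masses)

1. Put $A_z=\{(\bar d(z),\infty)\}$ for every leaf $z$, and $A_u=\emptyset$ for every other vertex $u$.
2. Process each edge $e=(u,v)$ after all edges below it, as follows.
   - (a) Let $L$ consist of the leftmost $c_e$ units of weight in $A_v$, breaking ties arbitrarily and splitting one mass if necessary.
   - (b) Record the largest position in $L$ as $\theta_e$.
   - (c) Move $L$ to the left by $\bar p_e$, and join the whole resulting list to $A_u$.

Step (a) is always possible, because $A_v$ contains an infinite mass. Splitting a finite weight off such a mass leaves an infinite mass in place. By (2), Lemma 1 and induction from the leaves, $F_v=\Phi_{A_v}$ as soon as all edges below $v$ have been processed. In particular, $F_s=\Phi_{A_s}$ at the end.

The infinite masses never move, so the leftmost one is at $\tau=\min_z\bar d(z)$. Each edge causes at most one split, so $A_s$ has $k\le n$ finite masses $(b_1,w_1),\dots,(b_k,w_k)$. Thus $F_s(t)=\infty$ for $t>\tau$, and

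$$
F_s(t)=\sum_{j=1}^k w_j\,\psi(t-b_j)\qquad(t\le\tau). \tag{3}
$$

**Algorithm 1** (solves the RSOCP on a tree)

*Step 1* Run Procedure SHIFT.

*Step 2* Using (3), find the largest $t^*\le\tau$ with $F_s(t^*)\le\mathcal B$.

*Step 3* Put $t_s=t^*$. For each edge $e=(u,v)$, from the root downwards, set

$$
p_e=\min\{\bar p_e,\ \psi(t_u+\bar p_e-\theta_e)\},\qquad t_v=t_u+\bar p_e-p_e.
$$

By Lemma 1, Step 3 chooses a minimizer in every term of (2) at $t=t_u$. Therefore

$$
\sum_e c_ep_e+\sum_{z\text{ leaf}}F_z(t_z)=F_s(t^*)\le\mathcal B.
$$

So $p$ respects the budget, and $t_z\le\bar d(z)$ at every leaf. Since $t_z=t^*+\bar d(z)-d_{\ell+p}(s,z)$, every customer is at distance at least $t^*$ from $s$. Hence $p$ is optimal.

For the running time, keep each list sorted by position. A list has at most $2n$ masses, and moving a prefix to the left preserves its order. Each edge thus needs one scan and one merge of sorted lists, so Step 1 takes $\mathcal O(n^2)$ time. Step 3 takes $\mathcal O(n)$ time. In the continuous model, Step 2 is Lemma 2 with $\alpha_j=w_j$, $\beta_j=0$ and $B=\mathcal B$, and also takes $\mathcal O(n)$ time. We have proved the following.

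**Theorem 1** *The continuous RSOCP on a tree with arbitrary nonnegative cost coefficients is solvable in $\mathcal O(|E|^2)$ time.*

*Example* Let $T$ have the edges $(s,v),(v,y),(v,z)$, with data $(\ell_e,\bar p_e,c_e)$ equal to $(1,2,3)$, $(1.2,4,2)$ and $(2.5,3,2)$, respectively. Let $S_c=\{y,z\}$ and $\mathcal B=11$. The infinite masses lie at $8.2$ and $8.5$, and the two lower edges produce the masses $(4.2,2)$ and $(5.5,2)$. The edge $(s,v)$ moves three units of weight to the left by $2$, giving

$$
F_s(t)=2\psi(t-2.2)+\psi(t-3.5)+\psi(t-5.5)\qquad(t\le8.2).
$$

In the continuous model, $t^*=6.1$ and $p=(2,\,1.9,\,0.6)$.

### 3.2 The uniform cost model

Suppose that $c_e=c$ for all edges. By induction, every weight in Procedure SHIFT is $c$ or $\infty$, and $L$ is a single mass: either a leftmost mass of $A_v$ or a piece of weight $c$ split off from it. After the move, this mass is still leftmost.

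Sorting is therefore unnecessary. Store each list as an unsorted linked list with a pointer to a leftmost mass. To join two lists, concatenate them and keep the pointer with the smaller position. Each edge now takes constant time, so Step 1 takes $\mathcal O(n)$ time. Steps 2 and 3 are unchanged, and we obtain the linear bound.

**Theorem 2** *The continuous RSOCP on a tree with uniform cost coefficients is solvable in $\mathcal O(|E|)$ time.*

## 4 Algorithms for the integer RSOCP models

Now let $\psi(r)=\lceil r^+\rceil$. The correctness of Algorithm 1 and the time bounds for Steps 1 and 3 have already been proved for this case. It remains to carry out Step 2 in linear time.

First use Lemma 2 to find the largest $t_0\le\tau$ with $\sum_jw_j(t_0-b_j)^+\le\mathcal B$. Since $\psi(r-1)\le r^+\le\psi(r)$, formula (3) gives $F_s(t_0-1)\le\mathcal B$ and $F_s(t)>\mathcal B$ for all $t>t_0$. Hence

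$$
t_0-1\le t^*\le t_0 .
$$

On this interval each term of (3) jumps at most once. Indeed, put $m_j=\psi(t_0-1-b_j)$ and $b_j'=b_j+m_j$, so that $b_j'\ge t_0-1$. For $t_0-1\le t\le t_0$, the value $\psi(t-b_j)$ is $m_j$ if $t\le b'_j$, and $m_j+1$ otherwise. Consequently $t^*$ is the largest $t\le t_0$ with

$$
\sum_{j:\ b'_j<t}w_j\ \le\ \mathcal B-F_s(t_0-1). \tag{4}
$$

The right side is nonnegative. A second application of Lemma 2, with positions $b'_j$, upper limit $t_0$, $\alpha_j=0$ and $\beta_j=w_j$, finds $t^*$ in $\mathcal O(n)$ time. This settles both integer models.

**Theorem 3** *The integer RSOCP on a tree, with real edge lengths, bounds and budget, is solvable in $\mathcal O(|E|^2)$ time for arbitrary nonnegative cost coefficients and in $\mathcal O(|E|)$ time for uniform cost coefficients.*

*Example (continued)* Here $t_0=6.1$ and $F_s(5.1)=8$. The positions $b'_j$ are $5.2,\,5.5,\,5.5$, with weights $2,1,1$, and the right side of (4) is $3$. Thus $t^*=5.5$, and Step 3 returns $p=(2,2,0)$ at cost $10$.

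## 5 Concluding remarks

Theorems 1–3 recover all four bounds of Etemad and Alizadeh (2018) from one algorithm. Procedure SHIFT uses neither the budget nor $\psi$. After it has run once, each further budget can be handled in linear time, and if the bounds $\bar p_e$ are integers, the same masses serve both the continuous and the integer model. Starting Step 3 from any $t\le\tau$ also gives a cheapest augmentation that puts every customer at distance at least $t$.

For arbitrary costs, the only part of the algorithm that is not linear is the maintenance of the sorted lists. Search tree techniques such as those of Booth and Tarjan (1993) are a natural way to try to speed it up, at the price of a longer analysis.
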